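# The exchangeable extendibility of predictive distributions that mimic frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nondecreasing function $f:[0,1]\to(0,1)$ determines an exchangeable distribution over $N+1$ events, in which the last event has probability $f(a/N)$ given $a$ successes among the others. The reference frequency mimicking distributions of Lad and Sanfilippo arise from functions that equal the identity on a subinterval. We study the number $K_N$ of further events to which such a distribution extends exchangeably, for fixed $f$ and large $N$. An interior jump keeps $K_N$ bounded. If $f$ is continuous and consists of two or more analytic pieces, joined at grid points where $f\ne1/2$, then $K_N$ is the integer part of $c_1\log N+c_2\log\log N+c_3+o(1)$, with explicit constants. Extension by a fixed proportion of $N$ is possible if $f$ is analytic on $[0,1]$, and only if it is analytic on $(0,1)$. Finally, we determine how far the reference distributions can be improved. If $k(N)$ is nondecreasing and $k(N)/N$ is nonincreasing, some frequency mimicking $f$ has $K_N\ge k(N)$ for all large $N$ if and only if $\sum k(N)/N^2$ converges.

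## 1 Introduction

Opinions about exchangeable events can be expressed directly as predictive probabilities. At a single sample size, coherence asks almost nothing of them: any numbers in $(0,1)$ will do, and they determine the joint distribution (Lad, Deely and Piesse 1995). Lad and Sanfilippo (2019) use this freedom to study *frequency mimicking distributions*, or FMDs, whose prediction equals the observed frequency whenever that frequency falls in a chosen interval.

A sample usually comes from a larger population which is also regarded exchangeably. The assertions must then agree with an exchangeable distribution over that population. This article asks how large the population can be.

**Notation:** The events $E_1,\dots,E_{N+1}$ are exchangeable, $S_N$ is the sum of the first $N$, and $p_{a,N}=P(E_{N+1}\mid S_N=a)$.

**Definition 1.** A *predictive function* is a nondecreasing function $f:[0,1]\to(0,1)$. It *mimics frequencies* on $[\theta_1,\theta_2]$, where $\theta_1<\theta_2$, if $f(x)=x$ there. Its *extension number* $K_N$ is the supremum of the integers $K$ for which the assertions
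$$p_{a,N}=f(a/N),\qquad a=0,\dots,N,$$
agree with an exchangeable distribution over $N+1+K$ events that gives every value of $S_N$ positive probability.

**Example:** The beekeeper of Lad and Sanfilippo regards thousands of hives exchangeably, mimics frequencies on $[.25,.60]$, and keeps all predictions within $[.10,.70]$. Four reference functions complete these assertions outside the interval.

- The *Weak* function jumps to $.10$ and to $.70$.
- The *Strict* function stays at $.25$ and at $.60$.
- The *Linear* function follows straight lines to $f(0)=.10$ and $f(1)=.70$.
- The *Quartic* function reaches these values along polynomials whose slopes match at $.25$ and $.60$.

The Strict and Linear distributions converge to an infinitely extendible mixture (Lad and Sanfilippo 2019, Theorem 6). Nevertheless, we show that each extends by only about $\log_5N$ events. Our general results are as follows.

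| Predictive function | Extension number for large $N$ | Theorem |
|---|---|---|
| Has a jump in $(0,1)$ | Bounded | 1 |
| Continuous, with two or more analytic pieces joined at grid points where $f\ne1/2$ | $\lfloor c_1\log N+c_2\log\log N+c_3+o(1)\rfloor$ | 2 |
| Analytic on $[0,1]$ | At least $cN$, a rate that requires analyticity on $(0,1)$ | 3 |
| Mimics frequencies, otherwise freely chosen | Can reach a regular rate $k(N)$ exactly when $\sum k(N)/N^2<\infty$ | 4 |

Section 2 reviews the extension equations and shows that they can be solved locally. Section 3 treats the reference distributions, and Section 4 evaluates the results for the apiary. Section 5 determines what better completions can achieve. Two appendices contain the longer proofs.

The starting point is Theorem 4 and Corollary 1 of Lad and Sanfilippo (2019). These follow the mimicking equalities to larger sample sizes, but do not address the extendibility of a completed distribution. Konstantopoulos and Yuan (2019) give a general criterion for extendibility and review the earlier geometric work. The closest quantitative results known to us are those of Liggett, Steif and Tóth (2007). Their Theorem 1.15 gives a sharp extension threshold for the antiferromagnetic Curie–Weiss model on a fixed number of sites as the coupling vanishes. Their Proposition 1.9 rules out infinite extension of certain three-body models. Their Proposition 1.17 constructs a signed extension from the series used in (3) below. We know of no earlier result relating extension numbers to the smoothness of the predictions.

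Several of our tools adapt classical ideas. Unstable difference schemes can converge for analytic data (Dahlquist 1954), and shrinking scales of norms are familiar from the Cauchy–Kovalevskaya theorem (Nirenberg 1972). Our smoothing kernel is that of Ingham (1934). The dyadic arguments of Appendix 2 are in the spirit of the theorems of Bernstein and Beurling which infer analyticity and quasi-analyticity from rates of approximation; see Koosis (1988) for the latter.

## 2 Preliminary technical review

### 2.1 Extension equations

Let $m(a)$ be the probability of a particular sequence of $N+1$ outcomes with $a$ successes, and let $r=f/(1-f)$. The assertions say that
$$m(a+1)=r(a/N)\,m(a),\qquad 0\le a\le N. \tag{1}$$
Note that $r$ is bounded away from $0$ and $\infty$. Write $Tw(a)=w(a+1)$ and $\Delta=T-1$. Summing over the outcomes of $K$ further events shows that $K_N\ge K$ exactly when
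$$(1+T)^Kw(a)=m(a),\qquad 0\le a\le N+1, \tag{2}$$
has a nonnegative solution. Such a solution is automatically normalised, and satisfies $w(a)\le m(a)$.

On an interval of integers, the solutions of $(1+T)^Kw=0$ are the sequences $(-1)^aP(a)$, where $P$ is a polynomial of degree below $K$. If $g(a)$ vanishes for large $a$, then $(1+T)^Kw=g$ is solved by
$$w(a)=\sum_{j\ge0}\binom{-K}{j}g(a+j),\qquad \binom{-K}{j}=(-1)^j\binom{K+j-1}{j}. \tag{3}$$

Interchanging successes and failures replaces $f(x)$ by $1-f(1-x)$ and preserves $K_N$. We call this *reflection*.

### 2.2 The extension of predictive probabilities

Write $p_n(a)$ for $p_{a,N+n}$. The reduction equation of Lad, Deely and Piesse (1995) can be rearranged to be linear in $p_{n+1}$:
$$p_{n+1}+p_n\,\Delta p_{n+1}=p_n. \tag{4}$$
This is a difference scheme for Burgers' equation. Near a constant $\theta\ne1/2$, each step multiplies an alternating disturbance by $1/(1-2\theta)$. This instability accounts for the logarithm in Theorem 2.

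We shall need to pass from approximate solutions of (4) back to (2). Fix $\mu>0$, and suppose that $p_0,\dots,p_K$ take values in $[\mu,1-\mu]$ on an interval of integers. Suppose that $p_0(a)=f(a/N)$ and (4) hold there with errors at most $\tau$, where $K^2\tau\to0$. Put $m_n=m\prod_{i=1}^n(1-p_i)$. Then, except at the last $K+1$ points,
$$\mu^Km\le m_K\le m,\qquad (1+T)^Km_K=m\,\{1+O(K^2\tau)\}. \tag{5}$$
To see this, let $\gamma_n=(1-p_n)\,Tm_n/(p_nm_n)$. Then $\gamma_0=1+O(\tau)$ and
$$\frac{\gamma_{n+1}}{\gamma_n}=\frac{p_n(1-Tp_{n+1})}{(1-p_n)p_{n+1}}=1+O(\tau).$$
Hence $(1+T)m_{n+1}=m_n(1-p_{n+1}+\gamma_{n+1}p_{n+1})=m_n\{1+O(K\tau)\}$. All terms are positive, so iteration gives (5).

### 2.3 Local and global extensions

Let $N\to\infty$ along any sequence, with $1\le K=K(N)=o(N)$. Thus $2^K\binom{N+K}{K}=e^{o(N)}$.

Call a relatively open interval $J\subset[0,1]$ *good* if, for large $N$, the equations (2) with $a/(N+1)\in J$ have a positive solution satisfying $w(a+j)=e^{o(N)}m(a)$, uniformly in these $a$ and in $0\le j\le K$. Call a point good if it lies in a good interval.

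**Lemma 1.** *Suppose that $f<1/2$ on $[0,x^*)$ and $f>1/2$ on $(x^*,1]$, for some $x^*\in[0,1]$.*

*(i) Let $0\le x_1<x_2<x_3<x^*$. Suppose that $w$ and $w'$ satisfy (2), and have modulus at most $e^{o(N)}m(a)$, for $x_1N\le a\le x_3N$. Then $w-w'=(-1)^aP(a)$ there, where $\deg P<K$ and, for some $c>0$ and all large $N$,*
$$|P(a)|\le e^{-cN}m(a),\qquad 0\le a\le x_2N.$$

*(ii) If every point of $[0,1]$ is good, then $K_N\ge K$ for large $N$.*

*Proof.* (i) The difference solves the homogeneous equation, so it has the stated form. Put $b=\lfloor x_3N\rfloor$. The $K$ consecutive values of $P$ ending at $b$ have modulus at most $e^{o(N)}m(b)$. Newton's interpolation formula gives, for $0\le a\le x_2N$,
$$|P(a)|\le 2^K\binom{N+K}{K}e^{o(N)}m(b)\le e^{o(N)}r(x_3)^{b-a}m(a).$$
Since $r(x_3)<1$, the bound follows.

(ii) Cover $[0,1]$ by finitely many good intervals, and start with a solution $w$ on one that contains $x^*$. If this interval omits $0$, its left endpoint lies in another, which has a solution $w'$. Choose $x_1<x_2<x_3<x^*$ in their overlap, and take $P$ from (i).

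Use $w'+(-1)^aP$ for $a\le x_3N$ and $w$ for $a\ge x_1N$. These agree on more than $K$ consecutive points, so together they satisfy the equations on the enlarged interval. For $a\le x_2N$ the new solution is $w'(1+o(1))$, so the enlarged interval is good. Finitely many steps reach $0$, and reflected steps reach $1$. ∎

**Lemma 2.** *If $f$ agrees near $x_0\in[0,1]$ with a convergent power series, then $x_0$ is good.*

*Proof.* Write $f(x_0+t)=\theta+\sum_{j\ge1}c_jt^j$. At an endpoint, use this series and (1) to continue $m$. Put $\mu=\frac12\min(\theta,1-\theta)$ and choose $\sigma>0$ with $\sum|c_j|(3\sigma)^j\le\mu$.

We work with polynomials in $z=a-Nx_0$ of degree at most $L=\lfloor\sigma N/2\rfloor$. Let $\Pi$ denote truncation to that degree. The norms $\|\sum b_jz^j\|_\rho=\sum|b_j|\rho^j$ are submultiplicative and convex in $\rho$. For $\rho\ge2\sigma N$,
$$\|\Delta h\|_\rho\le\|h\|_{\rho+1}-\|h\|_\rho\le(e^{L/\rho}-1)\|h\|_\rho\le\tfrac12\|h\|_\rho .$$

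Start with $h_0=\Pi\{f(x_0+z/N)-\theta\}$. Suppose that $n<K$ and $\|h_n\|_{3\sigma N-2n}\le\mu$. Put $p_n=\theta+h_n$ and $\rho=3\sigma N-2n-2$, which exceeds $2\sigma N$ for large $N$. The operator $Bh=\Pi(p_n\Delta h)$ has norm at most $1/2$. Thus $h_{n+1}=(1+B)^{-1}h_n$ satisfies
$$\|h_{n+1}\|_\rho\le\|h_n\|_\rho+2\|\Delta h_n\|_\rho\le\|h_n\|_{\rho+2}\le\mu .$$

The error in (4) is $(1-\Pi)(p_n\Delta h_{n+1})$. It has norm at most $1$ and contains only powers above $L$. So on $|z|\le\sigma N$ it is at most $2^{-L}$, as is the error in $p_0$. Hence (5) holds with $\tau=2^{-L}$.

Restrict the residual $m-(1+T)^Km_K$ to $|z|\le\varepsilon N$, and remove it by adding the solution (3) to $m_K$. On that range the correction is at most $e^{o(N)}2^{-L}\mu^{-2\varepsilon N}m(a)$. For small fixed $\varepsilon$, this is exponentially smaller than $m_K(a)$. ∎

## 3 Extension numbers of the reference FMDs

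### 3.1 Jumps

**Theorem 1.** *If a predictive function is discontinuous at a point of $(0,1)$, then $\limsup K_N<\infty$.*

*Proof.* Let the one-sided limits at $x$ be $\alpha<\beta$, and suppose that $K_N\to\infty$ along a subsequence. Condition on a particular outcome of the first $N-4$ events having $a=\lceil Nx\rceil-2$ successes. The remaining five events are exchangeable and extend by $K_N$ events. Their sequence probabilities are proportional to $m(a),\dots,m(a+5)$.

By Diaconis and Freedman (1980), an exchangeable law on $n$ events that extends to $n'$ events is within $4n/n'$ in variation of a mixture of i.i.d. laws. A subsequential limit of our conditional laws is therefore such a mixture, with mixing distribution $M$.

By (1), the first two successive ratios of its sequence probabilities equal $\alpha/(1-\alpha)$, and the last two equal $\beta/(1-\beta)$. Writing $\theta-\alpha=(1-\alpha)\theta-\alpha(1-\theta)$, and likewise for $\beta$, we obtain
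$$\int(1-\theta)^3(\theta-\alpha)^2\,dM=0=\int\theta^3(\theta-\beta)^2\,dM .$$
Then $M$ is concentrated on each of the disjoint sets $\{\alpha,1\}$ and $\{0,\beta\}$, which is impossible. ∎

### 3.2 Continuous joins

Call $f$ *piecewise analytic* if $[0,1]$ is a finite union of closed intervals, on each of which $f$ agrees with a function analytic near that interval. Such an $f$ is continuous. A *join* is a point $x\in(0,1)$ where two different analytic functions meet.

At a join, let $\theta=f(x)$ be its *height*, let $f^{(s)}$ be the first derivative that jumps, and let $\delta$ be the jump. For $\theta\ne1/2$, set
$$\lambda=-\log|1-2\theta|,\qquad v=\frac{\theta(1-\theta)}{(1-2\theta)^2}.$$
Let $\nu=1/2$ for odd $s$ and $\nu=1$ for even $s$, and put
$$C=\frac{|\delta|}{s!\,\theta(1-\theta)}\times
\begin{cases}\dfrac{\tan^{(s)}(0)}{2^{s+2}\sqrt{2\pi v}},& s\text{ odd},\\[3mm]
\dfrac{\tan^{(s+1)}(0)}{2^{s+3}\,v\sqrt{2\pi e}},& s\text{ even},\end{cases}$$
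$$\kappa_x(N)=\frac1\lambda\Big\{s\log N+\nu\log\frac{s\log N}{\lambda}-\log C\Big\}.$$

**Theorem 2.** *Let $f$ be a piecewise analytic predictive function with at least one join. Suppose that all joins are rational and none has height $1/2$. Let $\kappa(N)$ be the minimum of $\kappa_x(N)$ over the joins. As $N\to\infty$ through multiples of their common denominator,*
$$K_N=\lfloor\kappa(N)+o(1)\rfloor .$$

**Comments:** The theorem gives $K_N$ exactly whenever $N$ is large and $\kappa(N)$ stays away from the integers. Matching more derivatives at a join gains only further multiples of $\log N$. Lad and Sanfilippo also place their joins at grid points.

**Proof structure:** Near a join of height below $1/2$, formula (3) gives a signed solution of (2). It consists of a positive part and an alternating part, whose relative amplitude is asymptotically $Ce^{\lambda K}N^{-s}K^{-\nu}$. If every such amplitude is below $1$, the local solutions combine into an extension. If one exceeds $1$, Lemma 1(i) shows that no other solution can repair the negative values. Appendix 1 gives the full proof.

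## 4 Numerical examples

For the apiary, take $N$ to be a multiple of $20$. The Weak completion has bounded extension numbers for large $N$, by Theorem 1.

For the Strict and Linear completions, both joins have $s=1$. The join at $.25$ has $\lambda=\log2$. The join at $.60$ has $\lambda=\log5$ and $v=6$, and it determines $\kappa$ for large $N$:
$$\kappa(N)=\log_5N+\tfrac12\log_5\log_5N+\log_5\frac{1.92\sqrt{12\pi}}{|\delta|}.$$
Here $|\delta|=1$ for the Strict completion and $|\delta|=3/4$ for the Linear one.

| $N$ | $10^3$ | $10^5$ | $10^9$ |
|---|---|---|---|
| $\kappa(N)$, Strict | 6.28 | 9.30 | 15.20 |
| $\kappa(N)$, Linear | 6.46 | 9.48 | 15.38 |

The formula thus indicates room for about nine more hives when $N=10^5$. These entries evaluate an asymptotic expression, and are not certified values of $K_N$.

For a Quartic completion whose second derivative jumps at $.60$, Theorem 2 gives $K_N=2\log_5N+\log_5\log_5N+O(1)$.

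## 5 Issues of smoothness and extendibility

### 5.1 Extension by a fixed proportion

**Theorem 3.** *Let $f$ be a predictive function.*

*(i) If $f$ extends analytically to a neighbourhood of $[0,1]$, then $\liminf K_N/N>0$.*

*(ii) If $\liminf K_N/N>0$, then $f$ is real analytic on $(0,1)$.*

**Comments:** Part (ii) assumes no smoothness. It excludes every frequency mimicking $f$, since an analytic one would equal the identity on $(0,1)$, contradicting $f\ge f(0)>0$.

*Proof.* (i) A constant $f$ gives independent events. Otherwise $f$ takes the value $1/2$ at most once. If $K_N=o(N)$ along a subsequence, Lemmas 2 and 1(ii) apply along it with $K=K_N+1$, which is a contradiction. Part (ii) is proved in Appendix 2. ∎

### 5.2 The best frequency mimicking completions

The next theorem locates the limit for FMDs between the logarithmic and linear rates.

**Theorem 4.** *Let $0<p_L<\theta_1<\theta_2<p_U<1$. Let $k(N)>0$ be nondecreasing, with $k(N)/N$ nonincreasing. The following are equivalent.*

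*(a) Some predictive function with values in $[p_L,p_U]$ mimics frequencies on $[\theta_1,\theta_2]$ and has $K_N\ge k(N)$ for all large $N$.*

*(b) $\sum_{N\ge1}k(N)/N^2<\infty$.*

**Comments:** For each $\epsilon>0$, the beekeeper has a completion that extends by $N/(\log N)^{1+\epsilon}$ events for all large $N$. No fixed completion extends by $N/\log N$ events for all large $N$. The construction widens the Strict function slightly and rounds its corners.

*Proof.* That (a) implies (b) is proved in Appendix 2. Assume (b). Then $k(N)=o(N)$ and $\sum2^{-j}k(2^j)<\infty$. Put $K=\lceil k(N)\rceil$.

*The function.* Choose $\alpha_1\in(p_L,\theta_1)$ and $\alpha_2\in(\theta_2,p_U)$, neither equal to $1/2$. Choose $\varepsilon>0$ so that both are at distance at least $5\varepsilon$ from $\{0,\frac12,1,\theta_1,\theta_2\}$. With independent $Y_{j,l}$ uniform on $[-1,1]$, set
$$Z=\sum_{j\ge j_0}e\,2^{-j}\sum_{l=1}^{n_j}Y_{j,l},\qquad n_j=\Big\lceil\frac{\pi}{\varepsilon}k(2^{j+1})\Big\rceil .$$
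Take $j_0$ so large that $|Z|\le\varepsilon$. If $2^j\le|t|\le2^{j+1}$ with $j\ge j_0$, the $j$th block alone gives
$$|\mathbb Ee^{\mathrm itZ}|\le e^{-n_j}\le\exp\{-\pi k(\lceil|t|\rceil)/\varepsilon\}. \tag{6}$$
Define
$$f(x)=\mathbb E\,\phi(x+Z),\qquad \phi(x)=\min\{\max(x,\alpha_1),\alpha_2\}.$$
This function is nondecreasing, has values in $[\alpha_1,\alpha_2]$, mimics frequencies on $[\theta_1,\theta_2]$, and equals $1/2$ at most once. It is locally linear except within $\varepsilon$ of the corners $\alpha_1,\alpha_2$. By Lemmas 1 and 2, it remains to show that points within $\varepsilon$ of a corner $\alpha$ are good. By reflection, assume $\alpha<1/2$.

*The norms.* For sequences $h(a)=\int_{-\pi}^{\pi}e^{\mathrm ia\xi}\hat h(\xi)\,d\xi$ and $\rho\ge0$, put
$$\|h\|_\rho=\int_{-\pi}^{\pi}e^{\rho|\xi|}|\hat h(\xi)|\,d\xi .$$
These norms are submultiplicative and dominate $\sup|h|$. Since $|e^{\mathrm i\xi}-1|\le\min(2,|\xi|)$,
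$$\|\Delta h\|_\rho\le2\|h\|_\rho,\qquad \|h\|_\rho+\varepsilon^{-1}\|\Delta h\|_\rho\le\|h\|_{\rho+1/\varepsilon}. \tag{7}$$

Within $3\varepsilon$ of $\alpha$ we have $\phi=\alpha+g$, where $\pm g$ is a translate of the tent $(3\varepsilon-|x|)_+$. The tent has nonnegative Fourier transform, so $g(x)=\int e^{\mathrm itx}\hat g(t)\,dt$ with $\int|\hat g|=3\varepsilon$.

Put $h_0(a)=\mathbb E\,g(a/N+Z)$. Then $f(a/N)=\alpha+h_0(a)$ for $|a/N-\alpha|\le2\varepsilon$, and
$$\|h_0\|_{K/\varepsilon}\le\int\exp\Big\{\frac K\varepsilon\min\Big(\frac{|t|}N,\pi\Big)\Big\}\,|\mathbb Ee^{\mathrm itZ}|\,|\hat g(t)|\,dt .$$
The two monotonicity assumptions give $k(N)\min(|t|/N,1)\le k(\lceil|t|\rceil)$ for $t\ne0$. By (6), the integrand is therefore bounded by a constant multiple of $|\hat g|$. Since $K/N\to0$, dominated convergence gives $\|h_0\|_{K/\varepsilon}\le4\varepsilon$ for large $N$.

*The extension.* Suppose that $n<K$ and $\|h_n\|_{(K-n)/\varepsilon}\le4\varepsilon$. Put $\rho=(K-n-1)/\varepsilon$. The operator $B=(\alpha+h_n)\Delta$ has norm at most $2(\alpha+4\varepsilon)\le1-2\varepsilon$. By (7), the real sequence $h_{n+1}=(1+B)^{-1}h_n$ satisfies
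$$\|h_{n+1}\|_\rho\le\|h_n\|_\rho+\varepsilon^{-1}\|\Delta h_n\|_\rho\le4\varepsilon .$$
The sequences $p_n=\alpha+h_n$, for $0\le n\le K$, thus solve (4) exactly and have values in $[\varepsilon,\frac12]$. By (5) with $\tau=0$, the interval $|x-\alpha|<3\varepsilon/2$ is good. ∎

## 6 Concluding comments

Lad and Sanfilippo recommend asserting an FMD at a large size and reducing it to obtain predictions for smaller samples. Theorems 1 and 2 give a further reason to do so. A reference distribution for the apiary, asserted at a large sample size, is coherent only if all but $O(\log N)$ of the population is already in the sample. Theorem 4 shows how much of this restriction a smoother completion can remove.

These results concern exact assertions generated by one fixed function. They do not bound the extendibility of approximate assertions, or of completions redesigned for each $N$. Theorem 2 does not cover joins at height $1/2$ or off the grid, and Theorem 3(ii) makes no claim about the endpoints.

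## References

Dahlquist G (1954) Convergence and stability for a hyperbolic difference equation with analytic initial-values. *Mathematica Scandinavica* 2:91–102

Diaconis P, Freedman D (1980) Finite exchangeable sequences. *Annals of Probability* 8:745–764

Ingham AE (1934) A note on Fourier transforms. *Journal of the London Mathematical Society* 9:29–32

Konstantopoulos T, Yuan L (2019) On the extendibility of finitely exchangeable probability measures. *Transactions of the American Mathematical Society* 371; arXiv:1501.06188

Koosis P (1988) *The Logarithmic Integral I*. Cambridge University Press

Lad F, Deely J, Piesse A (1995) Coherency conditions for finite exchangeable inference. *Journal of the Italian Statistical Society* 4:195–213

Lad F, Sanfilippo G (2019) Predictive distributions that mimic frequencies over a restricted subdomain (expanded preprint version). arXiv:1909.02499

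Liggett TM, Steif JE, Tóth B (2007) Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem. *Annals of Probability* 35:867–914

Nirenberg L (1972) An abstract form of the nonlinear Cauchy–Kowalewski theorem. *Journal of Differential Geometry* 6:561–576

## Appendix 1. Algebraic details of the proof of Theorem 2

Since no join has height $1/2$, no piece of $f$ is identically $1/2$. Hence Lemma 1 applies.

Take any integers $K=\kappa(N)+O(1)$, so that $K$ is of order $\log N$. At each join $x$,
$$Ce^{\lambda K}N^{-s}K^{-\nu}=e^{\lambda(K-\kappa_x)}\Big(\frac{s\log N}{\lambda K}\Big)^{\nu}=e^{\lambda(K-\kappa_x)}+o(1)=O(1). \tag{8}$$
Indeed, the ratio in parentheses tends to $1$ if $s/\lambda$ is minimal among the joins. Otherwise that ratio is bounded and the exponential tends to $0$.

Fix a join $x$, put $a_0=Nx$, and assume by reflection that $\theta<1/2$. Choose $\varepsilon$ so that $[x-2\varepsilon,x+2\varepsilon]\subset(0,1)$ contains no other join. Require also that the left and right pieces $r_-,r_+$ of $r$ continue analytically over this interval, with values in $(0,\bar y]$ for some $\bar y<1$. By (3),
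$$W(a)=\sum_{0\le j\le(x+2\varepsilon)N-a}\binom{-K}{j}m(a+j)$$
solves (2) for $a\le(x+2\varepsilon)N$. For $|a/N-x|\le\varepsilon$, write
$$y=r(a/N),\qquad d=a_0-a,\qquad V(a)=(1+y)^K\,W(a)/m(a).$$
All estimates below are uniform over these $a$.

**Truncation.** Put $H=\lceil\log^2N\rceil$. For each fixed $n$,
$$\sum_{j>H}\binom{K+j-1}{j}j^n\bar y^{\,j}=O\big(\bar y^{H/3}(1-\bar y^{1/3})^{-K}\big),$$
which is smaller than every negative power of $N$. Since $(1+y)^K=N^{O(1)}$, terms with $j>H$ may be removed or inserted in the sums below.

**The analytic part.** Let $g=r_+$ if $d\le0$, and $g=r_-$ otherwise. For fixed $M$ and $j\le H$, Taylor expansion of $\log g$ and then of the exponential gives
$$\prod_{i<j}g\Big(\frac{a+i}N\Big)=y^j\{1+Q(j)+O(N^{-M}H^{2M})\}. \tag{9}$$
Here $Q$ is a polynomial of degree at most $2M$ with coefficients $O(1/N)$. Moreover,
$$\sum_j\binom{-K}{j}j^ny^j=\Big(y\frac{d}{dy}\Big)^n(1+y)^{-K}=O(K^n)(1+y)^{-K}.$$
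For large $M$, the product (9) therefore contributes $1+o(1)$ to $V(a)$. If $d\le0$ or $d\ge H$, that product equals $m(a+j)/m(a)$, so $V(a)=1+o(1)$.

**The contribution of the join.** Let $0<d<H$, and put
$$y_0=r(x),\qquad D=\frac{\delta}{s!\,\theta(1-\theta)},\qquad \sigma(i)=\sum_{0\le t<i}t^s .$$
We have $\log(r_+/r_-)(x+t)=Dt^s+O(t^{s+1})$. For $j=d+i\le H$ with $i\ge0$, the ratio $m(a+j)/m(a)$ consequently equals the product (9) plus
$$y_0^{\,j}\{DN^{-s}\sigma(i)+O(N^{-s-1/2})\}.$$
For $j<d$ there is no additional term.

Introduce the negative binomial probabilities $b(j)=\binom{K+j-1}{j}y_0^j(1-y_0)^K$. Their variance is $Kv$, and their mean $\bar d$ is of order $K$. Using $(1+y_0)/(1-y_0)=e^\lambda$ and $(1+y)^K\sim(1+y_0)^K$, we obtain
$$V(a)=1+o(1)+(1+o(1))(-1)^dDe^{\lambda K}N^{-s}A(d), \tag{10}$$
where $A(d)=\sum_{i\ge0}(-1)^i\sigma(i)\,b(d+i)$. The error $O(e^{\lambda K}N^{-s-1/2})$ has been absorbed by means of (8).

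**The alternating sum.** The generating functions are
$$\hat b(z)=\Big(\frac{1-y_0}{1-y_0z}\Big)^K,\qquad G(\zeta)=\sum_i(-1)^i\sigma(i)\zeta^i=-\frac{\zeta}{1+\zeta}\Big(\zeta\frac d{d\zeta}\Big)^s\frac1{1+\zeta}.$$
On a circle of radius between $1$ and $1/y_0$,
$$A(d)=\frac1{2\pi\mathrm i}\oint\hat b(z)\,G(1/z)\,z^{-d-1}\,dz .$$
Deform this circle to the unit circle, keeping a small fixed outward detour around the pole $z=-1$. On the detour, $|\hat b|\le e^{-cK}$ and $|z^{-d-1}|\le1$. On the unit circle, $|\hat b(e^{\mathrm i\xi})|\le e^{-cK\xi^2}$ for $|\xi|\le\pi$. Expanding $G$ to first order at $1$ gives
$$A(d)=G(1)\,b(d)+G'(1)\,\Delta b(d)+O(K^{-3/2}).$$

The identity $1/(1+e^u)=\frac12-\frac12\tanh(u/2)$ shows that
$$|G(1)|=\frac{\tan^{(s)}(0)}{2^{s+2}}\quad(s\text{ odd}),\qquad G(1)=0,\ \ |G'(1)|=\frac{\tan^{(s+1)}(0)}{2^{s+3}}\quad(s\text{ even}).$$

Let $\varphi$ be the standard normal density and $t=(d-\bar d)/\sqrt{Kv}$. Fourier inversion and dominated convergence, with the same bound on $\hat b$, give uniformly in $d$
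$$\sqrt{Kv}\;b(d)=\varphi(t)+o(1),\qquad Kv\,\Delta b(d)=\varphi'(t)+o(1).$$
The maxima of $\varphi$ and $|\varphi'|$ are $(2\pi)^{-1/2}$ and $(2\pi e)^{-1/2}$. Each is approached along integers $d$ of either parity, of order $K$, with $t$ converging to the same point. Thus (8) and (10) show that $V$ is bounded and
$$\min_aV(a)=1-e^{\lambda(K-\kappa_x)}+o(1). \tag{11}$$
This value is attained, up to $o(1)$, at some $a$ with $0<a_0-a=O(K)$.

**Conclusion.** Fix $\epsilon>0$. If $K=\lfloor\kappa-\epsilon\rfloor$, then (11) shows that every join is good. All other points are good by Lemma 2. Hence $K_N\ge K$ for large $N$, by Lemma 1(ii).

If $K=\lceil\kappa+\epsilon\rceil$, apply (11) at a join attaining $\kappa$. It gives $W(a)\le-c\,2^{-K}m(a)$ for some $a=a_0-O(K)$ below $a_0$, with $c>0$ fixed. Any nonnegative solution $w$ of (2) satisfies $w\le m$. Lemma 1(i), applied with the points $x-\varepsilon/2$, $x$ and $x+\varepsilon/2$, then gives $|w(a)-W(a)|\le e^{-c'N}m(a)$. This forces $w(a)<0$ for large $N$, a contradiction.

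Therefore $\lfloor\kappa-\epsilon\rfloor\le K_N\le\lfloor\kappa+\epsilon\rfloor$ for large $N$. ∎

## Appendix 2. Necessity in Theorems 3 and 4

Throughout this appendix, $\eta=e^{-17}$.

### An extension provides an analytic approximation

**Lemma 3.** *Let $f$ be a predictive function continuous on $(0,1)$, and let $I\subset(0,1)$ be a compact interval. There are $c\in(0,\eta]$ and $L_0$ with the following property. Suppose that $L$ is an integer with $L_0\le L\le c\min(K_N,N)$, and that $a_0$ is an integer with $a_0/N\in I$. Put*
$$u(j)=\frac{m(a_0+j)}{m(a_0)\,r(a_0/N)^j}.$$
*Then there is a function $U$, analytic on $|z|\le2L/\eta$, with $|U(z)-1|\le e^{\eta|z|}-1$, such that for integers $|j|\le2L$,*
$$|\log u(j)|\le\eta|j|,\qquad |U(j)-u(j)|\le e^{-20L}.$$

*Proof.* Put $p=f(a_0/N)$, and interpolate the binomial probabilities by
$$\beta(z)=\frac{K!\,p^z(1-p)^{K-z}}{\Gamma(z+1)\Gamma(K-z+1)}.$$
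For complex $z/K$ near $p$, Stirling's formula gives
$$\frac{\beta'(z)}{\beta(z)}=\log\frac{p(K-z)}{(1-p)z}+O(1/K).$$
So there is $\varepsilon\le\eta$, depending only on $f(0)$ and $f(1)$, such that $3\varepsilon<\min(p,1-p)$ and $|\beta'/\beta|\le\eta$ on $|z-Kp|\le3\varepsilon K$ for large $K$.

Take $K=\lceil30L/\varepsilon^2\rceil$. If $c$ is small, then $K\le K_N$. Uniform continuity near $I$ also gives $|\log u(j)|\le\varepsilon^2|j|/2$ for $|j|\le2K$.

Let $w\ge0$ solve (2), and put $\omega(i)=w(a_0+i)/\{m(a_0)\,r(a_0/N)^i(1-p)^K\}$. Then
$$u(j)=\sum_i\omega(i)\,\beta(i-j).$$
The largest binomial probability is at least $1/(K+1)$. Hence every $\omega(i)$ occurring here with $|j|\le K$ is at most $(K+1)e^{\varepsilon^2K}$. Define
$$U_0(z)=\sum_{|i-Kp|\le2\varepsilon K}\omega(i)\,\beta(i-z),\qquad |z|\le\varepsilon K .$$
Since $\omega\ge0$, the bound on $\beta'/\beta$ gives $|U_0(z)-U_0(0)|\le(e^{\eta|z|}-1)\,U_0(0)$. For integers $|j|\le\varepsilon K$, Hoeffding's inequality gives
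$$0\le u(j)-U_0(j)\le2e^{-2\varepsilon^2K}(K+1)e^{\varepsilon^2K}\le e^{-25L}$$
when $L$ is large. As $u(0)=1$ and $\varepsilon K\ge2L/\eta$, the function $U=U_0/U_0(0)$ has the required properties. ∎

**Lemma 4.** *Let $L\ge1$ be an integer, and let $F$ be analytic on $|z|\le L/\eta$ with $|F(z)|\le3e^{3\eta|z|}$. Suppose that $|z_0|\le L$ and $|F(z_0+j)|\le\tau$ for $j=0,\dots,L-1$. Then*
$$|F(z)|\le16^L\tau+e^{-10L},\qquad |z|\le L .$$

*Proof.* The interpolating polynomial is $\sum_{j<L}\binom{z-z_0}{j}\Delta^jF(z_0)$. It has modulus at most $\sum_{j<L}2^{3L}2^j\tau\le16^L\tau$. Hermite's formula for the remainder is
$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=L/\eta}\frac{F(\zeta)}{\zeta-z}\prod_{j<L}\frac{z-z_0-j}{\zeta-z_0-j}\,d\zeta ,$$
whose modulus is at most $6e^{3L}(6\eta)^L\le e^{-10L}$. ∎

### Proof of Theorem 3(ii)

By Theorem 1, $f$ is continuous on $(0,1)$. Fix $x_0\in(0,1)$ and a compact interval $I\subset(0,1)$ with $x_0$ in its interior. Choose a negative power of two, $\gamma$, such that $L=\gamma N$ is allowed in Lemma 3 for all large powers of two $N$.

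Let $N_0$ be a large power of two with $\gamma N_0\ge10$, and let $x_1\in I$ be a multiple of $1/N_0$ nearest to $x_0$. For $N=hN_0$, with $h=1,2,4,\dots$, let $u_N$ and $U_N$ be given by Lemma 3 at $a_0=Nx_1$. Note that $L\ge10h$.

Because the same $f$ is used at sizes $N$ and $2N$,
$$\frac{u_N(j+1)}{u_N(j)}=\frac{r(x_1+j/N)}{r(x_1)}=\frac{u_{2N}(2j+1)}{u_{2N}(2j)}. \tag{12}$$
Consequently the function
$$F(z)=U_{2N}(2z+1)\,U_N(z)-U_{2N}(2z)\,U_N(z+1)$$
has modulus at most $4e^{2\eta L-20L}$ at $0,\dots,L-1$. Lemma 4 gives $|F(z)|\le e^{-9L}\le e^{-90h}$ for $|z|\le L$.

Let $Q_h$ be the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le h$, and put $R_N(t)=U_N(Nt+1)/U_N(Nt)$. We prove by induction that
$$|U_N|\ge e^{-10h}\ \text{ on }Q_h,\qquad |R_N-1|\le\frac12-\frac1{4h}\ \text{ on }Q_{1/N_0}. \tag{13}$$
For $h=1$ this follows from $|U_N(z)-1|\le e^{\eta|z|}-1$. Assuming (13), division of $F$ by $U_N$ gives
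$$\big|U_{2N}(\zeta+1)-R_N\big(\zeta/(2N)\big)\,U_{2N}(\zeta)\big|\le e^{-80h},\qquad\zeta\in Q_{2h}. \tag{14}$$

Suppose that $|U_{2N}(\zeta_0)|<e^{-20h}$ at some $\zeta_0\in Q_{2h}$. This point belongs to a horizontal row of $4h$ points of $Q_{2h}$ at unit spacing. Since $\frac12\le|R_N|\le2$, inequality (14) bounds $|U_{2N}|$ along the row by
$$2^{4h}(e^{-20h}+2e^{-80h})\le e^{-16h}.$$
Lemma 4, with $4h$ in place of $L$, now gives
$$1=U_{2N}(0)\le16^{4h}e^{-16h}+e^{-40h}<1,$$
which is impossible. Thus $|U_{2N}|\ge e^{-20h}$ on $Q_{2h}$. By (14), $|R_{2N}-R_N|\le e^{-60h}\le1/(8h)$, and the induction is complete.

The same estimate shows that $R_N$ converges uniformly on $Q_{1/N_0}$. Its limit is analytic in the interior. By (12) and Lemma 3, the limit equals $r(x_1+t)/r(x_1)$ at dyadic rational $t$, and hence by continuity at all real $t$ in the square. Since $|x_0-x_1|<1/N_0$, both $r$ and $f$ are analytic at $x_0$. ∎

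### Proof that (a) implies (b) in Theorem 4

We show that every predictive function mimicking frequencies on $[\theta_1,\theta_2]$ satisfies
$$\sum_{j\ge1}2^{-j}\min(K_{2^j},2^j)<\infty . \tag{15}$$
Under (a) this gives $\sum2^{-j}k(2^j)<\infty$, and (b) follows by monotonicity.

By Theorem 1, we may assume that $f$ is continuous on $(0,1)$. Apply Lemma 3 with $I=[f(0)/4,\theta_2]$, reducing $c$ so that $c\le\min\{f(0)/4,\ \theta_2-\theta_1\}$.

**One step.** Let $L$ be allowed in Lemma 3, and let $f(0)/4\le\xi\le\theta_1$. Suppose that $|f(x)-x|\le\tau$ at all multiples of $1/N$ in $[\xi,\theta_2]$. We claim that
$$|f(x)-x|\le e^{3L}\tau+e^{-9L}\quad\text{at all multiples of }1/N\text{ in }[\xi-L/N,\theta_2]. \tag{16}$$

Take $a_0=\lceil N\xi\rceil$, $p=f(a_0/N)$ and $t(z)=(a_0+z)/N$. Define
$$F(z)=\{1-t(z)\}\,p\,U(z+1)-t(z)(1-p)\,U(z).$$
This function satisfies the growth condition of Lemma 4, because $c\le\eta$. By (1), its value at an integer $|j|\le L$ is within $e^{-20L}$ of
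$$\{f(t(j))-t(j)\}\,\{p\,u(j+1)+(1-p)\,u(j)\}.$$
The second factor lies between $e^{-2\eta L}$ and $e^{2\eta L}$. The first has modulus at most $\tau$ for $0\le j<L$. For $-L\le j<0$, Lemma 4 therefore bounds the first factor by
$$e^{2\eta L}\big\{16^L(e^{2\eta L}\tau+e^{-20L})+e^{-10L}+e^{-20L}\big\}\le e^{3L}\tau+e^{-9L}.$$
This proves (16).

**Combining sample sizes.** Suppose that (15) fails, and put $L_j=\lfloor c\min(K_{2^j},2^j)\rfloor$. Then $\sum2^{-j}L_j=\infty$. Call $j$ *usable* if
$$L_j\ge j\qquad\text{and}\qquad\sum_{i<j}L_i\le2L_j .$$
Indices failing the first condition contribute a finite amount to the series. Indices $j\le J$ failing the second contribute at most
$$\frac12\sum_{j\le J}2^{-j}\sum_{i<j}L_i\le\frac12\sum_{i\le J}2^{-i}L_i .$$
Hence the series over usable indices also diverges.

Fix a large $j_0\ge L_0$. Collect usable indices from $j_0$ upwards until their sum $\sum2^{-j}L_j$ first reaches $\theta_1-f(0)/2$. Starting from $\xi=\theta_1$ and $\tau=0$, apply (16) with $N=2^j$ and $L=L_j$ for these indices in *decreasing* order. Each grid is contained in the preceding one, so the conclusion of one step supplies the hypothesis of the next.

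At the end, $f(0)/4\le\xi\le f(0)/2$. Summing over the collected indices, the accumulated error satisfies
$$\tau\le\sum_j\exp\Big\{-9L_j+3\sum_{i<j}L_i\Big\}\le\sum_je^{-3L_j}\le\sum_{j\ge j_0}e^{-3j}.$$
The last grid contains a point $x\in[\xi,\xi+2^{-j_0}]$, and at this point
$$f(0)\le f(x)\le\tfrac12f(0)+2^{-j_0}+\sum_{j\ge j_0}e^{-3j}.$$
For large $j_0$ this contradicts $f(0)>0$. Thus (15) holds. ∎
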